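# SHARP ITERATION BOUNDS FOR LEONTIEF SUBSTITUTION SYSTEMS IN TWO MODELS WHERE LINEAR EQUATIONS ARE SOLVED AT NO COST

Claude

*Autonomous unpublished manuscript*

A Leontief substitution system can be solved with or without inverting a basis. Koehler, Whinston and Wright [12] showed how to do without. They split each basis, iterated on the dual values, and ranked the splits by speed of convergence. The slowest in their ranking, the Neumann split, is value iteration. With discount factor $\gamma$ and horizon $H=1/(1-\gamma)$, it takes about $H\ln(1/\varepsilon)$ iterations to reach an error of $\varepsilon H$. Their work raises the question of how many of these iterations can be saved by a better split, or by paying for the inverse after all.

Earlier lower bounds do not settle this question. Those for span methods [9,13] exclude matrix inversion. Others concern particular families, such as policy iteration [19], policy mirror descent [11], and interior point methods of a prescribed form [1,16,18]. Lower bounds for arbitrary methods that make passes over the data are known for linear programs in two variables, where they are at most logarithmic [3], and for exact cut problems with exponentially large weights [2].

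This paper shows that, in the worst case, no iteration at all can be saved in either of two models.

1. In the first model, an iteration is a pass over the rows in an order fixed in advance, which may differ from pass to pass. Computation is unlimited and may be randomized. Storage is any fixed polynomial in the number $m$ of rows.
2. In the second model, an iteration consists of unlimited exact matrix algebra, including inversion, followed by arbitrary functions applied alike to all components.

In both models the least error that can be guaranteed after $k$ iterations, over programs of all sizes with costs in $[0,1]$, is $\gamma^kH/2$. Value iteration attains this, apart from rounding. In the first model it also follows that $\Omega(m^{1/3})$ passes are needed for an error of $H/4$, on well-conditioned programs with polynomially many columns and entries of $O(\log m)$ bits. In the second, $\Omega(H/\log H)$ iterations are needed even with two columns per row. These bounds count iterations, not arithmetic operations.

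## I. Background

Consider the linear program

$$\text{Max } c'x\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1}$$

where $A$ is $m$ by $n$ and $b\ge0$. A prime denotes a transpose, $e$ is the vector of ones, $e_i$ is a unit vector, and $\|\cdot\|$ is the maximum norm.

**Definition 1** (Discounted Program)

Program (1) is discounted, with factor $0<\gamma<1$, if each column $j$ has the form $e_{i(j)}-\gamma\pi_j$, where $\pi_j$ is a probability vector, and $0\le c_j\le1$. Column $j$ belongs to row $i(j)$, and at least one column belongs to every row.

These are the Leontief substitution systems of discounted Markov decision problems. A lower bound for them holds for every larger class. By a basis $J$ we mean a choice of one column for each row. Its dual values are $v_J=(A_J')^{-1}c_J$. The following facts are standard [5].

**Theorem 1**

The map

$$(Tv)_i=\max_{j:\,i(j)=i}\,(c_j+\gamma\pi_j'v)$$

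is a contraction with factor $\gamma$. Its fixed point $v^*$ satisfies $0\le v_J\le v^*\le He$ for every basis $J$, and the optimal value of (1) is $b'v^*$. In particular, the iterates $v^0=(H/2)e$, $v^{k+1}=Tv^k$ satisfy

$$\|v^k-v^*\|\le\tfrac12H\gamma^k. \tag{2}$$

The two models are now defined.

**Definition 2** (Pass)

A pass visits every row once. At each row the method is shown all the columns belonging to that row, with their costs, and may perform any computation. It carries only $W$ bits of storage from one visit to the next. Its output is computed from the final storage.

The method knows $m$, $\gamma$ and $b$, and has free use of random numbers. Each pass may have its own order of rows. These orders may not depend on $A$, $b$, $c$ or the random numbers.

One pass computes $Tv$. With $W$ a sufficiently large polynomial in $m$, it can also copy a basis into storage, where the basis can be inverted at no cost.

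**Definition 3** (Algebraic Iteration)

Suppose that every row has $p$ columns, numbered $a=0,\dots,p-1$. Let $P_a$ be the stochastic matrix whose rows are the probability vectors of the columns numbered $a$, and let $c_a$ be the vector of their costs.

Let $V_0$ be the set of constant vectors. Given $V_k$, define:

(i) $M_k$, the smallest set of $m$ by $m$ matrices that is closed under real linear combinations, products and transposition, and contains $ee'$, every $P_a$, and the diagonal matrix $D(w)$ of every $w\in V_k$;

(ii) $V_{k+1}$, the set of vectors with components $\psi(u_i^1,\dots,u_i^l)$, where $\psi$ is any real function and each of $u^1,\dots,u^l$ is either some $c_a$ or the diagonal of a member of $M_k$.

The members of $V_k$ are the vectors obtainable in $k$ algebraic iterations.

By the Cayley-Hamilton theorem, $M_k$ contains the inverse of each of its nonsingular members. It also contains every block of the inverse of a nonsingular matrix assembled from blocks in $M_k$.

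If $M\in M_k$ and $w\in V_k$, then $Mw$ is the diagonal of $MD(w)ee'$. Hence $V_{k+1}$ contains $w$, $Mw$ and $Tw$. When $p=1$, so that (1) is a system of equations, $v^*\in V_2$.

The coefficients and the functions $\psi$ may be chosen with full knowledge of the program. Definition 3 does not provide row numbers, random vectors, or entrywise products of matrices.

The last background result is a pointer chasing bound of the kind proved by Nisan and Wigderson [17] and, for many parties, by Guha and McGregor [10]. A proof of the form needed here is included.

**Lemma 1**

Let $G$ be a finite set. Choose, uniformly and independently, an element $g_0\in G$, maps $\varphi_1,\dots,\varphi_{k-1}:G\to G$, and a map $\varphi_k:G\to\{0,1\}$. Put $g_t=\varphi_t(g_{t-1})$. Party $0$ knows $g_0$, and party $t\ge1$ knows $\varphi_t$.

During $k$ rounds the parties publish messages of fixed lengths according to a fixed schedule. Each message is a function of its author's input and the earlier messages. Suppose that each party publishes at most $U$ bits in all, and that in round $t$ every message of party $t$ precedes every message of party $t-1$.

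Then a guess of $g_k$ made from the messages is correct with probability at most

$$\frac12+k\sqrt{\frac{U\ln2}{2|G|}}.$$

**Proof**

(i) Independence

At the end of round $t$, let party $t-1$ also publish $g_{t-1}$. For $t=1$ this is its input. For $t>1$ it can compute $g_{t-1}$ from the previously published $g_{t-2}$.

Call everything published up to some moment a record. The event that the record has a given value is an intersection of events, each concerning the input of one party. Hence the inputs remain independent given the record, and the conditional distribution of a party's input changes only when that party publishes.

(ii) Recursion

Let $Y_t$ be the record at the end of round $t$, with $Y_0$ empty. Let $X_t$ be the record at a moment in round $t$ when party $t$ has finished and party $t-1$ has not begun.

Let $D_t$ be the expected total variation distance between the distribution of $g_t$ given $Y_t$ and the uniform distribution. Thus $D_0=0$. Let $\delta(X_t,g)$ be the distance from uniform of the distribution of $\varphi_t(g)$ given $X_t$.

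Party $t$ is silent between $X_t$ and $Y_t$, and $Y_t$ includes $g_{t-1}$. Therefore

$$D_t=E\,\delta(X_t,g_{t-1}).$$

Party $t-1$ is silent between $Y_{t-1}$ and $X_t$, so $g_{t-1}$ has the same distribution given either record. Since $0\le\delta\le1$,

$$D_t\le D_{t-1}+\frac1{|G|}\sum_{g\in G}E\,\delta(X_t,g). \tag{3}$$

(iii) Information

Party $t$ has not made its extra announcement by the time of $X_t$. By (i) and the chain rule, the mutual information between $\varphi_t$ and $X_t$ is therefore at most $U$ bits. The values $\varphi_t(g)$ are independent, so

$$\sum_g I(\varphi_t(g);X_t)\le U.$$

Pinsker's inequality gives $E\,\delta(X_t,g)^2\le\frac{\ln2}{2}I(\varphi_t(g);X_t)$. By the Cauchy-Schwarz inequality, the last term of (3) is at most $\sqrt{U\ln2/(2|G|)}$. Now sum over $t$, and note that the best guess of the bit $g_k$ from $Y_k$ is correct with probability $\frac12+D_k$.

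Q.E.D.

## II. Lower Bounds on Convergence Speed

A pointer will be represented by a set of rows, namely the graph of a polynomial. There are far more such sets than rows, so the transitions between them cannot all be stored. Any two of the sets are nearly disjoint, so an average over the wrong set receives little value from the right one.

Checking a polynomial at a random point in this way is an idea from the theory of interactive proofs [6,8]. Here it lets the pointer pass through a Leontief system with almost no loss beyond the discount.

**Theorem 2**

Let $0<\gamma<1$. Let $k,r,m,W$ be positive integers and $q>r$ a prime, with

$$m>(k+1)q^2,\qquad q^{r+1}\ge40k^2mW.$$

Put $\Delta=H\gamma^k(1-r/q)^k$. Consider any method that makes $k$ passes with $W$ bits of storage.

(i) If it outputs a number, there is a discounted program, with $b$ a unit vector, on which the output differs from the optimal value by at least $\Delta/2$ with probability at least $2/5$.

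(ii) If it outputs a basis $J$, there is a discounted program on which $\|v^*-v_J\|\ge\gamma\Delta$ with probability at least $2/5$.

In each case the program has $m$ rows, $m+1+kq^{r+2}$ columns, and costs $0$ or $1$.

**Proof**

(a) Rows

We choose disjoint sets $L_0,\dots,L_k$ of $q^2$ rows each. For $t=1,\dots,k$ in turn, let $L_{t-1}$ consist of the last $q^2$ rows, in the order of pass $t$, among those not yet chosen. Let $L_k$ consist of any $q^2$ of the remaining rows. Then pass $t$ visits all of $L_t$ before any of $L_{t-1}$.

Let $F$ be the field of $q$ elements. Label the rows of $L_t$ by $(t,z,y)$ with $z,y\in F$. Call one of the leftover rows the choice row. Let $b$ be the unit vector of row $(k,0,0)$.

(b) Columns

Let $G$ be the set of polynomials over $F$ of degree at most $r$, so that $|G|=q^{r+1}$. Draw $g_0,\varphi_1,\dots,\varphi_k$ as in Lemma 1, regarding $0$ and $1$ as constant polynomials. Call row $(t,z,y)$ good if $y=g_t(z)$, and bad otherwise. There are three kinds of columns.

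- Each row $i$ other than the choice row has an idle column $(1-\gamma)e_i$. Its cost is $1$ if $i$ is a good row of $L_0$, and $0$ otherwise.
- For $1\le t\le k$, $g\in G$ and $z\in F$, there is a column of cost $0$ belonging to row $(t,z,\varphi_t(g)(z))$. Its probability vector is uniform on the $q$ rows $(t-1,\zeta,g(\zeta))$, $\zeta\in F$.
- The choice row has two columns of cost $0$. Their probability vectors are the unit vectors of rows $(k,0,0)$ and $(k,0,1)$.

(c) Values

Put $\theta=1-r/q$. We claim that on $L_t$,

$$v_i^*=H\gamma^t\ \text{ if $i$ is good},\qquad v_i^*\le H\gamma^t(1-\theta^t)\ \text{ if $i$ is bad}. \tag{4}$$

This is clear for $t=0$. Assume it for $t-1$. If the idle column attains the maximum in $v^*=Tv^*$ at a row of $L_t$, that row has value $0$. Every other column of $L_t$ yields at most $H\gamma^t$.

A good row has a column with $g=g_{t-1}$. This column averages over good rows only and yields exactly $H\gamma^t$.

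At a bad row, every column other than the idle one has $g\ne g_{t-1}$. These two polynomials agree at no more than $r$ points. The column therefore puts probability at least $\theta$ on bad rows, and yields at most $H\gamma^t(1-\theta\cdot\theta^{t-1})$. This proves (4).

The optimal value of the program is thus $H\gamma^k$ if $g_k=0$, and at most $H\gamma^k-\Delta$ if $g_k=1$. An estimate with error less than $\Delta/2$ determines $g_k$.

Similarly, a basis with $\|v^*-v_J\|<\gamma\Delta$ must use, at the choice row, the column leading to $(k,0,g_k)$. It too determines $g_k$.

(d) Simulation

Fix the random numbers of the method. Party $t$ can construct all the columns and costs of $L_t$. Whenever the method visits a row of $L_t$, that party performs the computation and publishes the new storage. The other rows are known to everyone and require no messages.

Each party publishes $kq^2W\le mW$ bits. By (a), the schedule satisfies the condition of Lemma 1. The output therefore determines $g_k$ correctly with probability at most

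$$\frac12+k\sqrt{\frac{mW\ln2}{2q^{r+1}}}\le\frac12+\sqrt{\frac{\ln2}{80}}<\frac35.$$

This remains true after averaging over the random numbers. Hence there is a fixed program on which the method fails with probability at least $2/5$.

Q.E.D.

**Corollary 1**

For each positive integer $\alpha$ there are constants $C$ and $m_0$ with the following property. Let $m\ge m_0$, $1\le k\le\sqrt m$ and $0<\gamma<1$. Every method that makes $k$ passes with $m^\alpha$ bits misses the optimal value by at least

$$\tfrac12H\gamma^k\exp\!\left(-C\sqrt{k^3/m}\right), \tag{5}$$

with probability at least $2/5$, on some discounted program with $m$ rows and at most $m^C$ columns.

**Proof**

Put $r=5\alpha+15$. Choose a prime $q$ between $\frac12\sqrt{m/(3k)}$ and $\sqrt{m/(3k)}$. For large $m$ we have $q\ge m^{1/5}\ge2r$. Consequently

$$(k+1)q^2\le2m/3,\qquad q^{r+1}\ge m^{\alpha+3}\ge40k^2m^{\alpha+1},$$

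and Theorem 2 applies. Moreover,

$$(1-r/q)^k\ge\exp(-2rk/q)\ge\exp\!\left(-7r\sqrt{k^3/m}\right).$$

The number of columns is at most $m+1+m^{1+r/2}$. Take $C=7r$.

Q.E.D.

Thus the upper bound (2) is attained within a factor $1-o(1)$ whenever $k=o(m^{1/3})$.

Theorem 2 requires more columns than the method can store, as any bound in that model must. The next theorem does not restrict storage or precision, and its program is explicit. The proof uses a local symmetry, in the spirit of Cai, Fürer and Immerman [4]. Related invariance arguments for matrix computations appear in [7].

**Theorem 3**

Let $0<\gamma<1$, let $q$ be an odd prime, and let $k,p,d$ be positive integers with $p^d\ge q$. Put $h=(q-1)/2$. There is a discounted program with $(kd+1)hq^2$ rows and $p$ columns per row for which every $w\in V_k$ satisfies

$$\|w-v^*\|\ge\tfrac12H\gamma^{kd}(1-1/h)^k. \tag{6}$$

**Proof**

(i) Construction

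Let $G$ be the additive group of lines, that is, of polynomials of degree at most $1$ over the field $F$ of $q$ elements. For $z\in F$ let $\ell_z$ be the line $\zeta\mapsto\zeta-z$. Adding a multiple of $\ell_z$ turns a line about its point with abscissa $z$. Put $Z_t=\{1,\dots,h\}$ for even $t$ and $Z_t=\{h+1,\dots,2h\}$ for odd $t$.

For $1\le t\le k$, stage $t$ consists of the rows

$$(t,j,z,f),\qquad 1\le j\le d,\quad z\in Z_t,\quad f\in G.$$

Stage $0$ consists of the rows $(0,d,z,f)$ with $z\in Z_0$, $f\in G$. A row with $j=d$ is an entry row. It is good if $f(z)=0$ and bad otherwise.

All columns of stage $0$ are idle. They have cost $1$ at good rows and $0$ at bad rows. All other costs are $0$.

For $t\ge1$, column $a$ of row $(t,j,z,f)$ replaces $f$ by

$$\bar f=f+ap^{j-1}\ell_z.$$

If $j>1$, it leads to row $(t,j-1,z,\bar f)$. If $j=1$, it leads to row

$$(t-1,\ d,\ \zeta,\ \bar f+\sigma\ell_\zeta), \tag{7}$$

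with $\zeta\in Z_{t-1}$ and $\sigma\in F$ uniform and independent.

(ii) Values

Since $p^d\ge q$, the $d$ decisions following an entry row can produce exactly the lines $\bar f$ with $\bar f(z)=f(z)$. Row (7) is good exactly when $\bar f(\zeta)=0$.

From a good entry row one can produce $\bar f=0$, and then the next entry row is certainly good. From a bad entry row, $\bar f\ne0$. Such a line has at most one zero, so the next entry row is bad with probability at least $1-1/h$.

Induction, as for (4), shows that the good entry rows of stage $t$ have value $H\gamma^{td}$, and the bad ones have value at most

$$H\gamma^{td}\bigl(1-(1-1/h)^t\bigr).$$

(iii) Symmetry

For $g\in G$ define a permutation matrix $U_g$ by

$$(U_gw)(t,j,z,f)=w(t,j,z,f+g).$$

The transitions add to $f$ quantities that do not depend on $f$. Hence every $P_a$ commutes with every $U_g$.

Say that $w$ is symmetric at a stage if its components there do not depend on $f$. We prove the following statement for $1\le t\le k$:

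$$\text{every }w\in V_t\text{ is symmetric at all stages }\ge t. \tag{8}$$

For $t=k$, this says that $w$ takes the same value at a good and a bad entry row of stage $k$. Together with (ii), that gives (6).

Every member of $M_0$ commutes with every $U_g$, so its diagonal is symmetric at all stages. The costs vanish outside stage $0$. Thus (8) holds for $t=1$.

For each character $\chi$ of $G$, let

$$\Pi_\chi=q^{-2}\sum_{g\in G}\overline{\chi(g)}\,U_g.$$

This is the orthogonal projection of $\mathbb C^m$ onto the vectors with $U_gw=\chi(g)w$ for all $g$. We have $\sum_\chi\Pi_\chi=I$ and $U_g=\sum_\chi\chi(g)\Pi_\chi$.

Let $N_\tau$ be the diagonal projection onto the rows of stages $\ge\tau$. Both $N_\tau$ and $P_a$ commute with $\Pi_\chi$.

(iv) Decoupling

Assume (8) for some $t<k$, and fix a nontrivial character $\chi$. Two distinct lines $\ell_z,\ell_\zeta$ generate $G$, so $\chi(\ell_\zeta)=1$ for at most one $\zeta$. Since $Z_{t-1}$ and $Z_t$ are disjoint, there is $\tau\in\{t,t+1\}$ such that

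$$\chi(\ell_\zeta)\ne1\quad\text{for all }\zeta\in Z_{\tau-1}.$$

We show that the orthogonal projection $Q_\chi=N_\tau\Pi_\chi$ commutes with all of $M_t$.

No transition raises the stage. Therefore

$$N_\tau P_a-P_aN_\tau=N_\tau P_a(I-N_\tau).$$

The right side contains only the transitions (7) from stage $\tau$ to stage $\tau-1$. For $w$ in the range of $\Pi_\chi$ and $\zeta\in Z_{\tau-1}$,

$$\sum_{\sigma\in F}w(\tau-1,d,\zeta,\bar f+\sigma\ell_\zeta)=w(\tau-1,d,\zeta,\bar f)\sum_{\sigma=0}^{q-1}\chi(\ell_\zeta)^\sigma=0.$$

Hence $(N_\tau P_a-P_aN_\tau)\Pi_\chi=0$, which says that $Q_\chi$ commutes with $P_a$. Taking adjoints shows that it commutes with $P_a'$.

Since $\chi$ is nontrivial, $Q_\chi e=0$, and so $Q_\chi$ commutes with $ee'$.

If $w\in V_t$, then $N_\tau D(w)$ commutes with every $U_g$, by (8). So $Q_\chi$ commutes with $D(w)$.

Every member of $M_t$ is a linear combination of products of these matrices, and therefore commutes with $Q_\chi$.

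(v) Induction

Let $M\in M_t$ and $N=N_{t+1}$. For either value of $\tau$ we have $NQ_\chi=Q_\chi N=N\Pi_\chi$. Thus, for nontrivial $\chi$,

$$(NMN)\Pi_\chi=NMQ_\chi N=NQ_\chi MN=\Pi_\chi(NMN).$$

The projections sum to $I$, so $NMN$ also commutes with the projection of the trivial character. It therefore commutes with every $U_g$.

It follows that the diagonal of $M$ is symmetric at all stages $\ge t+1$. So are the costs, and applying one function to all components preserves symmetry. This proves (8) for $t+1$.

Q.E.D.

**Corollary 2** (Exact Iteration Count)

Fix $0<\gamma<1$ and $0<\varepsilon<\gamma/2$, and let

$$k^*=\left\lceil\frac{\ln(1/(2\varepsilon))}{\ln(1/\gamma)}\right\rceil.$$

Value iteration attains error at most $\varepsilon H$ in $k^*$ iterations, apart from rounding. On the other hand:

(i) No method with fewer than $k^*$ passes and storage polynomial in $m$ attains this error with probability $2/3$ on all programs with factor $\gamma$.

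(ii) For some program with factor $\gamma$, no member of $V_{k^*-1}$ attains this error.

**Proof**

The first statement is (2). For $k=k^*-1$ we have $k\ge1$ and $\gamma^k/2>\varepsilon$. For (i), take $m$ large in (5). For (ii), take $p=q$, $d=1$ and $q$ large in (6).

Q.E.D.

## III. Applications

**(a) Splits and refinement.** In the composite algorithm of [12], basis selection with the Neumann, Jacobi or Gauss-Seidel split takes one pass. That pass can also store the selected basis, after which any amount of value refinement is free. Eliminated columns can be recognized again from stored iterates and bounds.

Corollary 2 therefore applies to this algorithm with every refinement parameter, including exact inversion. It applies to forward, backward and alternating sweeps. It also covers column generation in which each pass adds polynomially many columns and the restricted program is solved exactly. The comparison theorem of [12] ranks the splits on an individual program, but none of these devices improves the worst-case guarantee (2).

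**(b) Methods based on policy evaluation.** Suppose that the probabilities $w_a$ of a randomized policy and its costs lie in $V_k$. Then

$$\Bigl(I-\gamma\sum_aD(w_a)P_a\Bigr)^{-1}\in M_k.$$

The values and reduced costs of this policy, and every componentwise function of them, lie in $V_{k+1}$.

Definition 3 thus covers policy iteration with ties broken by column number, modified policy iteration, policy mirror descent with a common regularizer for all rows, and their variants with momentum or extrapolation. They must start from constant vectors, and they use one initial iteration to read the costs. All step lengths may be chosen optimally.

**Corollary 3** (Two Columns per Row)

For $H\ge2$ and $k\ge1$ there is a discounted program with two columns per row and $O(kH^3\log H)$ rows for which every $w\in V_k$ satisfies

$$\|w-v^*\|\ge\tfrac12H\gamma^{k(5+\log_2H)}.$$

Hence, for $\varepsilon\le1/4$, an error of $\varepsilon H$ requires $\Omega(H\ln(1/\varepsilon)/\log H)$ algebraic iterations in the worst case.

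**Proof**

In Theorem 3 take $p=2$, a prime $q$ with $2H+1\le q\le4H+2$, and $d=\lceil\log_2q\rceil$. Then $1-1/h\ge\gamma$ and $d+1\le5+\log_2H$. For the last statement use $\ln(1/\gamma)\le2/H$.

Q.E.D.

In particular, no method in this class reduces the number of policy evaluations from order $H$ to order $\sqrt H$, even with additional factors polylogarithmic in the size of the program.

**(c) Interior point methods.** Consider a method that works with numbers of polynomial length and can recompute the weight of each column from that column and the stored dual steps. Its normal matrix can be accumulated in one pass and inverted in storage. If it uses a bounded number of passes per iteration, the following bound applies whatever barrier, weights or step rule it uses.

**Corollary 4** (Dependence on the Number of Rows)

Fix $\alpha$ and let $H=\lceil m^{1/3}\rceil$. A method with $m^\alpha$ bits of storage that finds the optimal value within $H/4$, with probability $2/3$, needs $\Omega(m^{1/3})$ passes. This holds on discounted programs with polynomially many columns and entries of $O(\log m)$ bits, in which every $A_J'$ has condition number at most $2H$ in the maximum norm.

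**Proof**

If $k\le\delta m^{1/3}$, then (5) is at least $\frac12H(1-\delta)\exp(-C\delta^{3/2})$. This exceeds $H/4$ for a small constant $\delta$.

The nonzero matrix entries in Theorem 2 are $1$, $1-\gamma$, $-\gamma$ and $-\gamma/q$. Finally, $A_J'=I-\gamma P$ with $P$ stochastic, so $\|A_J'\|\le2$ and $\|(A_J')^{-1}\|=H$.

Q.E.D.

The method of Lee and Sidford [14] takes $\tilde O(\sqrt m\,\log(1/\varepsilon))$ iterations, where the tilde hides logarithmic factors. It has been implemented with a comparable number of passes and $\tilde O(m^2)$ storage [15]. The correct exponent of $m$, between $1/3$ and $1/2$, is not determined here.

The restriction on orders in Definition 2 is needed for the programs constructed above. They are acyclic apart from idle columns, so a Gauss-Seidel sweep in an order derived from the data would solve them. Orders that are random or derived from the data are not covered.

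## IV. Computational Example

Take the program of Theorem 3 with $q=p=5$, $d=1$, $k=2$ and $\gamma=0.9$. Then $H=10$, $Z_0=Z_2=\{1,2\}$ and $Z_1=\{3,4\}$. At stage $0$ the good rows have value $10$ and the bad rows have value $0$.

A good row of stage $1$ can choose the zero line, which yields $0.9(10)=9$. Its other four lines have no zero in $Z_0$ and yield $0$. At a bad row, two of the five lines have a zero in $Z_0$, and each yields $0.9(10/2)=4.5$. Continuing in this way gives:

| Row | Values $c_j+\gamma\pi_j'v^*$ of its five columns | Maximum | Mean |
|---|---|---|---|
| Stage 1, good | 9, 0, 0, 0, 0 | 9 | 1.8 |
| Stage 1, bad | 4.5, 4.5, 0, 0, 0 | 4.5 | 1.8 |
| Stage 2, good | 8.1, 4.05, 4.05, 4.05, 4.05 | 8.1 | 4.86 |
| Stage 2, bad | 6.075, 6.075, 4.05, 4.05, 4.05 | 6.075 | 4.86 |

Good and bad rows have different maxima but equal means. Suppose that a basis uses the same column number throughout stage $1$. The random turn in (7) then averages over all five lines, and exact inversion gives every row of stage $2$ the value $0.9(1.8)=1.62$. The difference between good and bad rows reaches stage $2$ only after new columns have been selected at stage $1$.

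Larger fields bring the two bounds together. With $q=p=2003$, $d=1$, $\gamma=0.99$ and $k=100$, value iteration guarantees an error below $18.31$. By Theorem 3, every vector obtainable in $100$ algebraic iterations has an error above $16.5$.
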